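# THE OPTIMAL TAIL EXPONENT FOR BILINEAR ATTENTION SCORE ESTIMATION WITH SUB-GAUSSIAN INPUTS IS FOUR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rank-$r$ attention score matrix in dimension $d$ can be estimated from order $rd$ noisy token pairs, but the constant depends on the sub-Gaussian parameter $K$ of the inputs. A recent analysis asks for order $K^{20}rd$ samples. We show that the exponent can be lowered to four and no further. Consider independent isotropic inputs with $K\ge4$, Gaussian noise of variance $\sigma^2$, a small target squared Frobenius error $\varepsilon$, and a small failure probability $\eta$. With $t=\log(8/\eta)$, the worst-case sample complexity is, up to absolute constants,

$$\frac{\sigma^2(rd+t)}{\varepsilon}+K^4\big(rd+t\log^2K\big),$$

provided $r\ge\log^2K$ or $t\ge d$. In the remaining range, our bounds differ by a factor of order at most $\log K$. Both rank-constrained and nuclear norm penalized least squares attain the upper bound. The main tool is a size-biased Hanson–Wright inequality in which $\log K$ multiplies only the operator norm. If the two inputs may be dependent but their tensor product remains isotropic, the low-noise sample complexity becomes $K^4r(d+t)$, up to a factor of order $\log^4(Kr)$.

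## 1 INTRODUCTION

An attention head compares two tokens through a bilinear form whose rank is limited by the query and key widths (Vaswani et al., 2017). Anonymous (2026) studies the estimation of this form from noisy scores. For independent isotropic sub-Gaussian inputs, that work proves a squared error of order $\sigma^2rd/n$ and deduces an order-$d/r$ saving over full-matrix estimation when noise determines the sample size.

These guarantees leave the role of the input tails open. Their explicit curvature condition is $n\gtrsim K^{20}rd+K^{16}\log(8/\eta)$. The error bound has a further $K$-dependent constant, and its simplified form also requires $n\gtrsim d\log d$. None of these costs appears in the accompanying lower bounds. This raises two questions: Which of the costs must every estimator pay? Which of them change when the query and key inputs are dependent?

In this paper, we construct input distributions that force the factor $K^4$ and show that least squares reaches this limit. The tails determine how many samples are needed before estimation becomes possible. Beyond our threshold, the error bound does not involve $K$.

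Our contributions are as follows, with $t=\log(8/\eta)$:

- We prove that every estimator needs order $K^4(rd+d\log K+t\log^2K)$ samples for some independent isotropic inputs, however small the noise (Theorem 1).
- For all independent isotropic inputs with parameter $K$, order $K^4\{rd+(d+t)\log^2K\}$ samples give squared error $C\sigma^2(rd+t)/n$ with $C$ absolute. This holds for rank-constrained and nuclear norm penalized least squares (Theorems 2 and 3).
- We prove a moment inequality for bilinear forms in independent sub-Gaussian vectors that removes the logarithms from the $rd$ term (Theorem 4).
- For dependent inputs with an isotropic tensor product, we show that $rd+t$ must be replaced by $r(d+t)$, and that this suffices up to logarithms in $Kr$ (Theorem 6).

### 1.1 Related Work

**Estimation under rank-1 measurements.** Cai and Zhang (2015) establish an $\ell_1$ form of restricted isometry for rank-1 projections and derive a two-term error bound. Hamidi and Bayati (2022) give a curvature theorem for general sampling distributions. Anonymous (2026) analyzes the two estimators considered here. Recent work treats nonconvex landscapes for sub-Gaussian rank-1 measurements (McRae, 2026), heavy-tailed quadratic sampling (Huang and Li, 2026), and Khatri–Rao subspace embeddings (Beretta and Musco, 2026). Our subject is the joint dependence on rank, dimension, confidence, and tails.

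**Dependence on the sub-Gaussian parameter.** For matrices with independent isotropic sub-Gaussian rows, Jeong et al. (2022) obtain the sample factor $K^2\log K$ and show that it is optimal in general. One of our constructions uses their scaled Bernoulli example. Their Hanson–Wright inequality assumes independent coordinates, which we do not.

Oliveira (2016) proves curvature once $n$ exceeds a multiple of the largest directional fourth moment times the dimension. For the full-matrix class, this gives $K^4\log^2K\,(d^2+t)$, so the exponent four is already accessible there up to logarithms. That fourth moment can really have order $K^4\log^2K$. A bound of this product form therefore cannot give our leading term $K^4rd$.

**Proof techniques.** We use Talagrand's sub-Gaussian comparison theorem (Talagrand, 2014), random rounding nets (Livshyts, 2021), and nuclear norm decomposability (Negahban et al., 2012). Using different approximations at different score magnitudes follows Bourgain (2014) and Haviv and Regev (2017). Our curvature proof for dependent inputs adapts the sampling argument of Schapire et al. (1998). Penalty levels that do not depend on the confidence were obtained for the Lasso by Bellec et al. (2018).

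## 2 Bilinear Scoring Model

### 2.1 Observation Model and Parameter Classes

We observe $n$ independent samples from

$$y=x_1^\top M^*x_2+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2),\tag{1}$$

where $\sigma>0$ and the noise is independent of the inputs. Each of $x_1,x_2\in\mathbb R^d$ satisfies

$$\mathbb Ex=0,\qquad \mathbb Exx^\top=I_d,\qquad \mathbb E\exp(\langle u,x\rangle^2/K^2)\le2\quad\text{whenever }\|u\|_2=1.\tag{2}$$

Write $f_\Delta=x_1^\top\Delta x_2$. Let $\mathcal P_K$ be the class of such input laws with $x_1$ independent of $x_2$. These laws satisfy

$$\mathbb Ef_\Delta^2=\|\Delta\|_F^2\quad\text{for every }\Delta.\tag{3}$$

Let $\mathcal Q_K\supset\mathcal P_K$ contain all laws satisfying equations 2 and 3, with no independence requirement. For $1\le r\le d$, the parameter class is

$$\mathcal M_r(B)=\{M\in\mathbb R^{d\times d}:\operatorname{rank}(M)\le r,\ \|M\|_F\le B\}.$$

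Throughout, $K\ge4$, $\ell=\log K$, and $t=\log(8/\eta)$ with $\eta\in(0,1)$. The symbols $c,C$ denote positive absolute constants that may change between occurrences. Constants implicit in $\asymp$ are also absolute.

### 2.2 Sample Complexity

Fix $0<\varepsilon\le B^2/64$ and $\eta\le1/16$. Let $n_r(\mathcal P)$ be the least $n$ such that, for every input law in $\mathcal P$, some estimator satisfies

$$\sup_{M\in\mathcal M_r(B)}\Pr_M\{\|\widehat M-M\|_F^2>\varepsilon\}\le\eta.\tag{4}$$

The estimator may know the input law. By equation 3, its squared error equals its excess prediction risk.

## 3 Lower Bounds

**Theorem 1** (Tail-dependent lower bound)**.** *For $1\le r\le d$, $K\ge4$, $\varepsilon\le B^2/64$, and $\eta\le1/16$,*

$$n_r(\mathcal P_K)\ge c\left\{\frac{\sigma^2(rd+t)}{\varepsilon}+K^4\big(rd+\ell d+\ell^2t\big)\right\}.\tag{5}$$

*Proof sketch.* Equation 2 allows an entire input to vanish except with probability of order $K^{-2}$. It also allows one coordinate to vanish except with probability of order $(K^2\ell)^{-1}$. The three pairings of these distributions hide subspaces of dimensions $rd$, $d$, and $1$ from most observations. Appendix A gives the complete proof.

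## 4 Upper Bounds

The upper bounds allow any noises that are independent across samples, independent of the inputs, and satisfy $\mathbb Ee^{u\epsilon_i}\le e^{\sigma^2u^2/2}$ for all real $u$. Let $\widehat{\mathcal R}_n(M)=n^{-1}\sum_i(y_i-x_{1,i}^\top Mx_{2,i})^2$.

**Theorem 2** (Rank-constrained least squares)**.** *Suppose the input law belongs to $\mathcal P_K$, $M^*\in\mathcal M_r(B)$, and*

$$n\ge CK^4\{rd+\ell^2(d+t)\}.\tag{6}$$

*With probability at least $1-\eta$, every minimizer $\widehat M$ of $\widehat{\mathcal R}_n$ over $\mathcal M_r(B)$ satisfies*

$$\|\widehat M-M^*\|_F^2\le C\sigma^2\,\frac{rd+t}{n}.\tag{7}$$

*Proof sketch.* Theorem 4 below shows that scores much larger than $K^2$ come mainly from the leading singular directions of the error. These directions have few degrees of freedom, so large scores need only a small union bound. Summing over score magnitudes gives curvature. For the noise, we apply Bernstein's inequality after truncation and bound the remainder by the empirical prediction error. Appendix B gives the complete proof.

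### 4.1 A Convex Estimator

Consider

$$\widehat M_\lambda\in\operatorname*{arg\,min}_{M\in\mathbb R^{d\times d}}\{\widehat{\mathcal R}_n(M)+\lambda\|M\|_*\}.\tag{8}$$

**Theorem 3** (Convex low-rank estimation)**.** *Suppose the input law belongs to $\mathcal P_K$, $\operatorname{rank}(M^*)\le r$, and equation 6 holds. Set $\lambda=C_*\sigma\sqrt{d/n}$ for a suitable absolute constant $C_*$. With probability at least $1-\eta$, every minimizer in equation 8 satisfies equation 7.*

This penalty requires no knowledge of $K$, $r$, or $\eta$.

### 4.2 A Size-Biased Hanson–Wright Inequality

**Theorem 4** (Moments of bilinear scores)**.** *For every law in $\mathcal P_K$, every matrix $\Delta$, and every integer $p\ge4$,*

$$\mathbb E|f_\Delta|^p\le\|\Delta\|_F^2\Big[CK^2\big\{\sqrt p\,\|\Delta\|_F+(p+\ell)\|\Delta\|_{\rm op}\big\}\Big]^{p-2}.\tag{9}$$

*Consequently, there is an absolute $C_0\ge1$ such that, for every $z\ge1$,*

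$$\mathbb E\Big[f_\Delta^2\,\mathbb 1\big\{|f_\Delta|>C_0K^2(\sqrt z\,\|\Delta\|_F+(z+\ell)\|\Delta\|_{\rm op})\big\}\Big]\le e^{-z}\|\Delta\|_F^2.\tag{10}$$

*Proof sketch.* Changing measure directly by $f_\Delta^2$ destroys independence and puts $\sqrt\ell$ in front of $\|\Delta\|_F$. We instead split according to which of $\|\Delta^\top x_1\|_2$ and $\|\Delta x_2\|_2$ is larger, and reweight only the corresponding input. Integrating out the other input produces a seminorm, to which Gaussian comparison applies. See Appendix B.1.

## 5 Sample-Complexity Separation

**Theorem 5** (Matching bounds)**.** *Under the conditions of Theorem 1, if $r\ge\ell^2$ or $t\ge d$, then*

$$n_r(\mathcal P_K)\asymp\frac{\sigma^2(rd+t)}{\varepsilon}+K^4(rd+\ell^2t).$$

*Otherwise, the lower bound in equation 5 is tight within a factor $C\ell$.*

*Proof.* Theorem 2 bounds $n_r(\mathcal P_K)$ by a constant multiple of the expression in equation 5 with $\ell d$ replaced by $\ell^2d$. In either stated range, $\ell^2d\le rd+\ell^2t$. ∎

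If $r\ge\ell^2$ and $t\le d$, then $n_r(\mathcal P_K)\asymp rd(\sigma^2/\varepsilon+K^4)$. The worst-case advantage over the full class is therefore of order $d/r$ at every noise level. If instead $\sigma^2/\varepsilon\le K^4$ and $d\le t\le2d$, the advantage is of order $(d+\ell^2)/(r+\ell^2)$. In that regime, reducing the rank below $\log^2K$ saves only a constant factor.

**Dependent inputs.** Without independence, the confidence term is multiplied by the rank.

**Theorem 6** (Cross-input dependence)**.** *Under the conditions of Theorem 1,*

$$cK^4r(d+t)\le n_r(\mathcal Q_K)\le Cr(d+t)\left\{\frac{\sigma^2}{\varepsilon}+K^4\log^4(Kr)\right\}.$$

*Both estimators of Section 4 attain the upper bound, with $\lambda=C_*\sigma\sqrt{(d+t)/n}$ in equation 8.*

Appendix C gives the proof.

## 6 Conclusion

For independent isotropic sub-Gaussian inputs, the optimal power of $K$ in the sample requirement is four. Above our threshold, both least-squares estimators have an error bound free of $K$, with no $d\log d$ condition. The logarithms in $K$ are also determined when $r\ge\log^2K$ or $t\ge d$.

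Two gaps remain. Outside that range, we have not decided between $d\log K$ and $d\log^2K$. For dependent inputs, we have not determined the optimal logarithmic factor.

**Appendix organization.** Appendix A proves Theorem 1. Appendix B proves Theorem 4 and then Theorems 2 and 3. Appendix C treats dependent inputs. We write $P$ and $P_n$ for population and empirical averages, and $\|v\|_n=(P_nv^2)^{1/2}$.

## A Minimax Lower Bounds

### A.1 Rarely observed subspaces

**Lemma 1.** *Let $\mathcal V$ be a linear space of dimension $D\ge1$ whose elements have rank at most $r$. Call an input pair informative if $f_\Delta\ne0$ for some $\Delta\in\mathcal V$. If this has probability at most $\pi\le1/2$, then equation 4 requires $n\ge c(D+t)/\pi$.*

*Proof.* Draw $M$ uniformly from the sphere of radius $B$ in $\mathcal V$. Given the inputs, let $\Pi$ project onto the subspace of $\mathcal V$ annihilated by all measurements. The reflection $M'=M-2\Pi M$ has the same distribution as $M$ and produces the same observations. If $\|\Pi M\|_F^2>\varepsilon$, an estimate cannot be within $\sqrt\varepsilon$ of both. Hence

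$$\eta\ge\tfrac12\Pr\{\|\Pi M\|_F^2>\varepsilon\}.$$

Suppose $n\le D/(4\pi)$. By Markov's inequality, at most $D/2$ pairs are informative with probability at least $1/2$. Given such inputs, $\|\Pi M\|_F^2/B^2$ lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. This gives $\eta\ge1/12$, a contradiction.

Also, no pair is informative with probability at least $(1-\pi)^n\ge e^{-2\pi n}$, and then $\Pi M=M$. Thus $2\pi n\ge\log(1/(2\eta))\ge ct$. ∎

### A.2 Proof of Theorem 1

**Tail terms.** Set

$$\pi_0=4/K^2,\qquad \pi_1^{-1}=(K^2/4)\log(K^2/4)\ge K^2\ell/4.$$

A *dropout input* is $\xi g/\sqrt{\pi_0}$, where $g\sim\mathcal N(0,I_d)$ and $\xi\sim\mathrm{Bernoulli}(\pi_0)$ are independent. A standard normal variable has $\psi_2$ norm $\sqrt{8/3}<2$, so this input satisfies equation 2.

A *spiked input* has independent coordinates. The first equals $\pm\pi_1^{-1/2}$ with probability $\pi_1/2$ each and is zero otherwise. The others are standard normal. The first coordinate $X$ satisfies

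$$\mathbb Ee^{4X^2/K^2}\le1+\pi_1K^2/4\le2.$$

Every unit projection thus has $\psi_2$ norm at most $K/2+2\le K$, and equation 2 holds.

Apply Lemma 1 to the following independent pairs.

| $x_1$ | $x_2$ | Support of $\mathcal V$ | $D$ | $\pi$ | Resulting bound |
|---|---|---|---|---|---|
| dropout | dropout | first $r$ rows | $rd$ | $\pi_0^2$ | $cK^4rd$ |
| spiked | dropout | first row | $d$ | $\pi_0\pi_1$ | $cK^4\ell d$ |
| spiked | spiked | entry $(1,1)$ | $1$ | $\pi_1^2$ | $cK^4\ell^2t$ |

**Noise terms.** These follow from standard testing arguments. By equation 3, the KL divergence between the sample laws under $M$ and $M'$ is $n\|M-M'\|_F^2/(2\sigma^2)$.

Among matrices supported on the first $r$ rows, the ball of radius $8\sqrt\varepsilon\le B$ contains at least $4^{rd}$ points at pairwise distances greater than $2\sqrt\varepsilon$, by volume comparison. Fano's inequality gives

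$$32n\varepsilon/\sigma^2\ge(1-\eta)rd\log4-\log2\ge crd.$$

For the two matrices whose only nonzero entry is $M_{11}=\pm2\sqrt\varepsilon$, the Bretagnolle–Huber inequality gives $2\eta\ge\frac12e^{-8n\varepsilon/\sigma^2}$. Hence $n\ge c\sigma^2t/\varepsilon$. Averaging the five bounds proves the theorem. ∎

## B Upper Bounds under Rank-1 Measurements

### B.1 The size-biased inequality

We use Talagrand's comparison theorem in the following form (Talagrand, 2014; Vershynin, 2018, Sections 8.5–8.6). If $x$ satisfies equation 2, $N$ is a seminorm on $\mathbb R^d$, $g\sim\mathcal N(0,I_d)$, and $p\ge1$, then

$$\|N(x)\|_{L_p}\le CK\Big\{\mathbb EN(g)+\sqrt p\max_{\|h\|_2=1}N(h)\Big\}.\tag{11}$$

**Lemma 2** (Change of measure)**.** *If $W\ge0$, $\mathbb EW=1$, and $\mathbb EW^2\le e^a$, then $\mathbb E[W|X|^p]\le(e\|X\|_{L_{2p+a}})^p$ for every $p\ge1$.*

*Proof.* Let $q=2+a/p$, with conjugate exponent $q'\le2$. Jensen's inequality under the density $W$ gives $\|W\|_{L_{q'}}\le(\mathbb EW^2)^{1/q}\le e^p$. Apply Hölder's inequality. ∎

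*Proof of Theorem 4.* Normalize $\|\Delta\|_F=1$ and put

$$\omega=\|\Delta\|_{\rm op},\qquad\alpha=\|\Delta^\top x_1\|_2,\qquad\beta=\|\Delta x_2\|_2.$$

Both $\alpha^2$ and $\beta^2$ have mean one. By equation 11, the $L_q$ norms of $\alpha$ and $\beta$ are at most $CK(1+\sqrt q\,\omega)$. In particular, their fourth moments are at most $e^{C\ell}$. Lemma 2, with weights $\alpha^2$ and $\langle u,x_1\rangle^2$ for a unit vector $u$, gives

$$\mathbb E\alpha^{p-2}\le\{CK(1+\sqrt{p+\ell}\,\omega)\}^{p-4},\qquad \mathbb E|\langle u,x_1\rangle|^{p-2}\le(CK\sqrt{p+\ell})^{p-4}.\tag{12}$$

For $p=4$, these statements are just isotropy.

Define a seminorm by

$$N(h)^p=\mathbb E\big[|x_1^\top\Delta h|^p\alpha^{-2}\mathbb 1\{\alpha>0\}\big].$$

Integrating over $g$ first and using equation 12,

$$\mathbb EN(g)^p\le p^{p/2}\,\mathbb E\alpha^{p-2}\le p^{p/2}\{CK(1+\sqrt{p+\ell}\,\omega)\}^{p-4}.$$

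For a unit vector $h$, we have $|x_1^\top\Delta h|\le\alpha$ and $\|\Delta h\|_2\le\omega$. Therefore

$$N(h)^p\le\mathbb E|x_1^\top\Delta h|^{p-2}\le\omega^{p-2}(CK\sqrt{p+\ell})^{p-4}.$$

The score vanishes when $\alpha=0$, and $\beta^2/\alpha^2\ge1$ when $0<\alpha\le\beta$. Independence, Lemma 2 with $W=\beta^2$, and equation 11 now give

$$\begin{aligned}
\mathbb E[|f_\Delta|^p\mathbb 1\{\alpha\le\beta\}]&\le\mathbb E[\beta^2N(x_2)^p]\\
&\le(CK)^p\Big\{\mathbb EN(g)^p+(p+\ell)^{p/2}\max_{\|h\|_2=1}N(h)^p\Big\}\\
&\le C^pK^{2p-4}\Big\{p^2(\sqrt p+(p+\ell)\omega)^{p-4}+((p+\ell)\omega)^{p-2}\Big\}.
\end{aligned}$$

The event $\beta\le\alpha$ is symmetric. Since $p^2\le2^p$ and $p\le2(p-2)$, equation 9 follows.

For equation 10, use $f^2\mathbb 1\{|f|>u\}\le|f|^p/u^{p-2}$. Take $p=\lceil z\rceil+3\le5z$ and let $u$ be $e$ times the square bracket in equation 9. ∎

### B.2 Restricted curvature

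Let $\Lambda$ be a large absolute constant, chosen below, and set

$$J=\lceil\log_2\ell\rceil\ge1,\qquad a_j=2^{J-j},\qquad T_j=\Lambda K^2a_j\quad(0\le j\le J).$$

On $\mathbb R^n$, define the norm

$$\|v\|_{\rm mix}=\inf\{\|v'\|_n+T_0P_n|v''|:v=v'+v''\}.$$

It is monotone in the absolute values of the coordinates and is at most $\|v\|_n$. Hölder's inequality gives

$$\|v\|_n^2\le\|v\|_{\rm mix}\max\{\|v\|_n,\|v\|_\infty/T_0\}.\tag{13}$$

**Lemma 3** (Isometry in the mixed norm)**.** *There is an absolute $L$ with the following property. For a law in $\mathcal P_K$ and an integer $k\ge1$, suppose $n\ge LK^4\{kd+\ell^2(d+t)\}$. With probability at least $1-e^{-t}$, every $\Delta$ of rank at most $k$ satisfies*

$$\tfrac1{2000}\|\Delta\|_F\le\|f_\Delta\|_{\rm mix}\le20\|\Delta\|_F.$$

*Proof.* We may assume $k\le d$ and $\|\Delta\|_F=1$. Fix $\delta=10^{-5}$.

**Step 1: rounding and singular-value blocks.** Write a singular value decomposition $\Delta=USV^\top$ with $U,V\in\mathbb R^{d\times k}$ and singular values $s_i$. Use a grid of spacing $\gamma=c\delta/\sqrt d$.

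Round the entries of $U$ independently and without bias to adjacent grid points. The errors are independent, centered, and bounded by $\gamma$, so their matrix has expected operator norm at most $C\gamma\sqrt d$ (Vershynin, 2018, Theorem 4.4.5). For small enough $c$, some rounding therefore satisfies $\|\widetilde U-U\|_{\rm op}\le\delta/5$. Choose $\widetilde V$ likewise, and round each $s_i$ down to $\widetilde s_i$, so that $\|\widetilde S-S\|_F\le\delta/5$.

For every index set $I$, the matrices $G_i=\widetilde s_i\widetilde u_i\widetilde v_i^\top$ satisfy

$$\Big\|\sum_{i\le k}G_i-\Delta\Big\|_F\le\delta,\qquad\Big\|\sum_{i\in I}G_i\Big\|_F\le2,\qquad\Big\|\sum_{i\in I}G_i\Big\|_{\rm op}\le2\max_{i\in I}s_i.$$

By volume comparison, the Euclidean ball of radius 2 contains at most $e^{Cd}$ grid points. There are at most $1+1/\gamma$ choices of $\widetilde s_i$. Thus every $G_i$ belongs to one deterministic dictionary $\mathcal G$ with $\log|\mathcal G|\le Cd$.

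For $j<J$, let $H_j$ be the sum of the $G_i$ with $2^{-j-1}<s_i\le2^{-j}$. Let $H_J$ be the sum of the remaining terms. Then

$$\|H_j\|_F\le2,\qquad\|H_j\|_{\rm op}\le2^{1-j}.\tag{14}$$

Let $A_j=H_0+\dots+H_j$, and let $m_j$ count its terms. We have $m_J=k$ and

$$\sum_{j<J}4^{-j}m_j\le\sum_i\sum_{j:\,2^{-j}<2s_i}4^{-j}\le6.$$

Define $h(m,j)=m(\log|\mathcal G|+1)+j+t+3$. Since $a_j^2\le4\ell^24^{-j}$ and $a_J=1$,

$$\frac{K^4}{n}\sum_{j=0}^Ja_j^2h(m_j,j)\le\frac{CK^4\{kd+\ell^2(d+t)\}}n\le\frac CL=:\zeta.\tag{15}$$

**Step 2: concentration for fixed matrices.** Fix $j$ and a matrix $H$ satisfying the bounds in equation 14. Put

$$w=(|f_H|-T_j)_+,\qquad Y=\min\{w^2,K^22^jw\},\qquad z_j=\frac{\Lambda a_j}{6C_0}.$$

Take $\Lambda\ge6C_0$, so that $z_j\ge a_j\ge\max\{1,\ell2^{-j}\}$. For $z\ge0$, the threshold in equation 10 at $z+z_j$ is then at most

$$T_j+2C_0K^2(\sqrt z+z2^{-j}).$$

With $C_1=16C_0^2$, the event $Y>C_1K^4z$ forces $|f_H|$ above this value. Hence

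$$\mathbb E[f_H^2\mathbb 1\{Y>C_1K^4z\}]\le4e^{-z-z_j}.$$

At $z=0$, this gives $Pw^2\le4e^{-z_j}$. Let $\theta=(2C_1K^4)^{-1}$. Since $Y\le f_H^2$,

$$\mathbb E[Ye^{\theta Y}]=\mathbb EY+\int_0^\infty\tfrac12e^{z/2}\,\mathbb E[Y\mathbb 1\{Y>C_1K^4z\}]\,dz\le8e^{-z_j}.$$

Using $e^u\le1+ue^u$ and Chernoff's bound, with failure probability at most $e^{-h}$,

$$P_nY\le8e^{-z_j}+2C_1K^4h/n.\tag{16}$$

For any fixed matrix $A$, also define

$$Q_{j,A}=T_j^2\mathbb 1\{|f_A|>2T_j\}\quad(j<J),\qquad Q_{J,A}=\min\{f_A^2,T_J^2\}.$$

These variables lie in $[0,T_j^2]$. Bernstein's inequality gives, with failure probability at most $2e^{-h}$,

$$|P_nQ_{j,A}-PQ_{j,A}|\le\tfrac12PQ_{j,A}+2T_j^2h/n.\tag{17}$$

For all $m$ and $j$, apply equation 17 with $h=h(m,j)$ to every sum of $m$ dictionary elements. Apply equation 16 to those sums that satisfy equation 14. The total failure probability is at most

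$$3\sum_{m,j\ge0}|\mathcal G|^me^{-h(m,j)}\le e^{-t}.$$

Work on the complementary event, which does not depend on $\Delta$.

**Step 3: the total excess is small.** Let $w_j,Y_j$ correspond to $H_j$, and now write $w=\sum_jw_j$. Equations 15 and 16 give

$$P_nY_j\le8e^{-z_j}+2C_1\zeta a_j^{-2}.$$

Splitting the coordinates of $w_j$ according to whether they exceed $K^22^j$ gives

$$\|w_j\|_{\rm mix}\le(P_nY_j)^{1/2}+\Lambda a_jP_nY_j.$$

The $a_j$ are distinct powers of two, so

$$\|w\|_{\rm mix}\le\sum_j\big(3e^{-z_j/2}+8\Lambda a_je^{-z_j}\big)+C\sqrt\zeta+C\Lambda\zeta,\qquad\|w\|_{L_2}\le2\sum_je^{-z_j/2}.$$

Both sums tend to zero as $\Lambda\to\infty$, uniformly in $J$. Choose the absolute constant $\Lambda$, and then $L$, so that

$$\|w\|_{\rm mix}\le10^{-4},\qquad\|w\|_{L_2}\le10^{-4},\qquad2\Lambda^2\zeta\le10^{-3}.\tag{18}$$

**Step 4: comparison across score magnitudes.** Put $f=f_{A_J}$ and $Q=\sum_{j\le J}Q_{j,A_j}$. We claim that, pointwise,

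$$\sqrt Q\le2(|f|+w),\qquad|f|\le6\sqrt Q+w,\qquad\sqrt Q\le2T_0.\tag{19}$$

Because $|f_{H_j}|\le T_j+w_j$, we have $|f-f_{A_j}|\le T_j+w$ and $|f|\le2T_0+w$. Thus $|f_{A_j}|>2T_j$ implies $T_j<|f|+w$. Geometric summation proves the first and third inequalities.

For the second, let $u=|f|-w\le2T_0$. If $u\le6T_J$, then $u\le6\min\{|f|,T_J\}\le6\sqrt Q$. Otherwise, take the least $j$ with $u>3T_j$. Then $1\le j<J$, $u\le6T_j$, and $|f_{A_j}|\ge u-T_j>2T_j$. Hence $\sqrt Q\ge T_j\ge u/6$, proving the claim.

By equation 3, $\|f\|_{L_2}\in[1-\delta,1+\delta]$. Equations 18 and 19 give $1/45\le PQ\le5$. Summing equation 17 and using equations 15 and 18 yields $1/100\le P_nQ\le9$. Equation 13 then gives $1/300\le\|\sqrt Q\|_{\rm mix}\le3$. Applying equation 19 again,

$$10^{-3}\le\|f_{A_J}\|_{\rm mix}\le19.$$

**Step 5: removing the rounding.** Let $\mu<\infty$ be the supremum of $\|f_\Delta\|_{\rm mix}$ over unit-Frobenius matrices of rank at most $k$. The difference $\Delta-A_J$ is a sum of two matrices of rank at most $k$, each with Frobenius norm at most $\delta$. Therefore $\mu\le19+2\delta\mu$, so $\mu\le20$. It follows that $\|f_\Delta\|_{\rm mix}\ge10^{-3}-40\delta\ge1/2000$. ∎

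For an arbitrary $\Delta$, group its decreasing singular values into consecutive blocks $\Delta_1,\Delta_2,\dots$ of size $k$. Each singular value in a block is at most the average over the preceding block, so

$$\sum_{i\ge2}\|\Delta_i\|_F\le\|\Delta\|_*/\sqrt k.\tag{20}$$

On the event of Lemma 3, the triangle inequality consequently gives

$$\|\Delta\|_F\le C\|f_\Delta\|_n+C\|\Delta\|_*/\sqrt k\quad\text{for every }\Delta.\tag{21}$$

### B.3 Noise bound

**Lemma 4.** *Assume equation 3. Let $k\ge1$ be an integer and $b\ge e$. Suppose $\|f_\Delta\|_{L_p}\le bp\|\Delta\|_F$ for all $p\ge1$ and all $\Delta$ of rank at most $k$. Put $h=kd+t$. If $n\ge hb^2\log^2b$, then, with probability at least $1-2e^{-t}$, every matrix $\Delta$ satisfies*

$$|P_n\epsilon f_\Delta|\le C\sigma\sqrt{h/n}\,\big\{\|\Delta\|_F+\|\Delta\|_*/\sqrt k+\|f_\Delta\|_n\big\}.$$

*Proof.* Normalize $\sigma=1$, and set $\rho=n/h$ and $\tau^2=8\log\rho$. Let $\epsilon_i'$ be the centered version of $\epsilon_i\mathbb 1\{|\epsilon_i|\le\tau\}$, and let $V_i=\epsilon_i^2\mathbb 1\{|\epsilon_i|>\tau\}$.

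The noise assumption implies $\mathbb Ee^{\epsilon_i^2/4}\le\sqrt2$, so $\mathbb Ee^{V_i/8}\le1+2/\rho$. Thus $\sum_iV_i\le24h$ with probability at least $1-e^{-t}$. The square of each centering constant is at most $\mathbb EV_i\le16/\rho$. On this event, $\|\epsilon-\epsilon'\|_n\le C\sqrt{h/n}$. Cauchy–Schwarz bounds the contribution of $\epsilon-\epsilon'$ by the last term in the lemma.

Now fix a unit-Frobenius $\Delta$ of rank at most $k$. For integers $p\ge3$, the noise assumption and Lemma 2 with $W=f_\Delta^2$ give

$$\mathbb E|\epsilon_i'|^p\le(C\min\{\sqrt p,\tau\})^{p-2},\qquad\mathbb E|f_\Delta|^p\le\{Cb(p+\log b)\}^{p-2}.$$

The products $\epsilon_i'f_\Delta(x_{1,i},x_{2,i})$ are therefore centered, have variance at most one, and have $p$th absolute moments at most

$$\frac{p!}2\{Cb(\tau+\log b)\}^{p-2}.$$

The hypothesis $\rho\ge b^2\log^2b$ implies $\rho/\log\rho\ge b^2/4$. Hence $b(\tau+\log b)\le C\sqrt\rho$. Bernstein's inequality gives $|P_n\epsilon'f_\Delta|\le C\sqrt{h/n}$ with failure probability at most $e^{-12h}$.

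The unit-Frobenius matrices of rank at most $k$ have a $1/4$-net of size at most $36^{(2d+1)k}\le e^{11kd}$ (Candès and Plan, 2011, Lemma 3.1). The union bound over this net fails with probability at most $e^{-t}$. As in Step 5 above, the supremum is at most twice the maximum on the net. Equation 20 extends the estimate to all matrices. ∎

### B.4 Deterministic reduction and completion

**Lemma 5.** *Let $\operatorname{rank}(M^*)\le r\le\bar r$. Suppose that every $\Delta$, with $F=\|\Delta\|_F$ and $q=\|f_\Delta\|_n$, satisfies*

$$F\le Cq+\frac{\|\Delta\|_*}{14\sqrt{\bar r}},\qquad|P_n\epsilon f_\Delta|\le\frac\lambda4\big\{\|\Delta\|_*+\sqrt{\bar r}(F+q)\big\}.\tag{22}$$

*Then every minimizer in equation 8 has squared error at most $C\lambda^2\bar r$. The same holds for rank-constrained least squares if $M^*\in\mathcal M_r(B)$.*

*Proof.* Let $\Delta$ be the estimation error. For the convex estimator, optimality gives

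$$q^2\le2P_n\epsilon f_\Delta+\lambda(\|M^*\|_*-\|M^*+\Delta\|_*).$$

Project $\Delta$ on both sides onto the orthogonal complements of the singular spaces of $M^*$, obtaining $\Delta_\perp$. Then $\|M^*+\Delta_\perp\|_*=\|M^*\|_*+\|\Delta_\perp\|_*$. Moreover, $\Delta-\Delta_\perp$ has rank at most $2r$ and Frobenius norm at most $F$. Thus

$$\|M^*\|_*-\|M^*+\Delta\|_*\le2\|\Delta-\Delta_\perp\|_*-\|\Delta\|_*\le3\sqrt rF-\|\Delta\|_*.$$

Combining this with equation 22,

$$q^2+\tfrac\lambda2\|\Delta\|_*\le\tfrac72\lambda\sqrt{\bar r}(F+q).\tag{23}$$

For the rank-constrained estimator, equation 23 follows from $q^2\le2P_n\epsilon f_\Delta$ and $\|\Delta\|_*\le\sqrt{2r}F$.

In both cases, $\|\Delta\|_*\le7\sqrt{\bar r}(F+q)$. The first inequality in equation 22 gives $F\le Cq$. Equation 23 then gives $q\le C\lambda\sqrt{\bar r}$. ∎

*Proof of Theorems 2 and 3.* Conditioning on $x_2$ and using equation 11 gives

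$$\|f_\Delta\|_{L_p}\le CK\sqrt p\,\big\|\|\Delta x_2\|_2\big\|_{L_p}\le CK^2p\|\Delta\|_F.$$

Apply Lemma 4 with $b=CK^2$ and $k=k_0:=\lceil t/d\rceil$. Here $h\le\min\{d+2t,2k_0d\}$, so equation 6 implies its sample condition. We obtain the second inequality in equation 22 with $\bar r=r+k_0$ and $\lambda=C_*\sigma\sqrt{d/n}$.

Apply Lemma 3 with $k=\lceil C\bar r\rceil$. Since $kd\le C(rd+t)$, equation 6 again suffices. Equation 21 gives the first inequality in equation 22.

The total failure probability is at most $3e^{-t}\le\eta$. Lemma 5 bounds the squared error by $C\lambda^2\bar r\le C\sigma^2(rd+t)/n$. ∎

## C Extension to Dependent Inputs

### C.1 Lower bound

The term $K^4rd$ follows from $\mathcal P_K\subset\mathcal Q_K$. For the term $K^4rt$, draw $g\sim\mathcal N(0,I_d)$ and let $\theta$ be the direction of its first $r$ coordinates. With probability $1/r$, set $\theta'=\pm\theta$ using a fair sign. Otherwise, draw $\theta'$ uniformly from the unit sphere of $\theta^\perp\subset\mathbb R^r$. Then $\theta'$ is marginally uniform, and

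$$\mathbb E[\theta'\theta'^\top\mid g]=\frac1r\theta\theta^\top+\frac1r(I_r-\theta\theta^\top)=\frac{I_r}r.$$

Multiply $\theta'$ by an independent $\chi_r$ variable and append $d-r$ independent standard normal coordinates. The resulting vector $g'$ is standard Gaussian and satisfies $\mathbb E[g'g'^\top\mid g]=I_d$. Hence $(g,g')$ satisfies equation 3.

Apply independent dropout to both vectors as in Appendix A.2. The resulting law belongs to $\mathcal Q_K$. The score of $\operatorname{diag}(I_r,0)$ is nonzero with probability $\pi_0^2/r$. Lemma 1, applied to the span of this matrix, gives $n\ge cK^4rt$. ∎

### C.2 Upper bound

**Lemma 6.** *Suppose each input satisfies the tail condition in equation 2, with any joint law. If $\rho=n/(d+t)\ge e$, then, with probability at least $1-2e^{-t}$, every $\Delta$ satisfies*

$$Pf_\Delta^2\le C\|f_\Delta\|_n^2+CK^4\,\frac{\log^4\rho}{\rho}\,\|\Delta\|_*^2.$$

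*Proof.* Divide both inputs by $K$ and normalize $\|\Delta\|_*=1$. Let $\mathcal N$ be a $1/2$-net of the unit sphere with $|\mathcal N|\le5^d$. The convex hull of $2\mathcal N$ contains the unit ball. Hence $\Delta=\mathbb E_\nu A$ for some distribution $\nu$ on $\mathcal A=\{4uv^\top:u,v\in\mathcal N\}$.

**Clipping.** For $A=4uv^\top$, we have $|f_A|/4\le(\langle u,x_1\rangle^2+\langle v,x_2\rangle^2)/2$. Cauchy–Schwarz gives $Pe^{|f_A|/4}\le2$. Put $R=4\log\rho$ and $w_A=(|f_A|-R)_+$. Then $Pe^{w_A/4}\le1+2/\rho$, so $Pw_A^2\le C/\rho$. Chernoff's bound and a union bound give $P_nw_A\le C/\rho$ for all $A\in\mathcal A$, with probability at least $1-e^{-t}$.

Let $\phi_A$ be $f_A$ clipped to $[-R,R]$. Set $\phi=\mathbb E_\nu\phi_A$ and $w=\mathbb E_\nu w_A$. Since $|f_\Delta-\phi|\le w$ and $|\phi|\le|f_\Delta|+\min\{w,R\}$,

$$Pf_\Delta^2\le2P\phi^2+C/\rho,\qquad P_n\phi^2\le2P_nf_\Delta^2+CR/\rho.\tag{24}$$

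**Sampling.** For $1\le j\le J'=\lceil\log_2\rho\rceil$, set $u_j=R2^{-j}$ and $k_j=\lceil32\cdot4^j\log(2\rho)\rceil$. Let $\phi_j$ average $\phi_A$ over $k_j$ independent draws from $\nu$. At every fixed input pair, Hoeffding's inequality gives

$$\Pr_\nu\{|\phi_j-\phi|>u_j/4\}\le1/\rho.$$

Over all $\nu$, there are at most $25^{dk_j}$ possible functions $\phi_j$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$, all of them satisfy

$$P\{|\phi_j|>3u_j/4\}\le2P_n\{|\phi_j|>3u_j/4\}+Ck_j/\rho$$

for every $j$. Averaging over the draws from $\nu$ yields

$$P\{|\phi|>u_j\}\le2P_n\{|\phi|>u_j/2\}+Ck_j/\rho.$$

Finally, pointwise,

$$\phi^2\le u_{J'}^2+4\sum_ju_j^2\mathbb 1\{|\phi|>u_j\},\qquad\sum_ju_j^2\mathbb 1\{|\phi|>u_j/2\}\le6\phi^2.$$

Since $u_{J'}\le R/\rho$ and $\sum_ju_j^2k_j\le C\log^4\rho$, we obtain $P\phi^2\le48P_n\phi^2+C\log^4\rho/\rho$. Combine this with equation 24 and undo the scaling. ∎

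*Proof of the upper bound in Theorem 6.* Suppose $n\ge CK^4r(d+t)\log^4(Kr)$ with $C$ sufficiently large. Lemma 6 and equation 3 give the first inequality in equation 22 with $\bar r=r$.

For unit vectors $u,v$, Cauchy–Schwarz gives $\|f_{uv^\top}\|_{L_p}\le CK^2p$ without independence. Lemma 4 with $k=1$ and $b=CK^2$ therefore gives the second inequality, with $\lambda=C_*\sigma\sqrt{(d+t)/n}$.

The total failure probability is at most $4e^{-t}\le\eta$. By Lemma 5, both estimators have squared error at most $C\sigma^2r(d+t)/n$. This is at most $\varepsilon$ at the stated sample size. ∎
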